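# Sharp Smoothed Complexity Exponents for Derivative-Free Global Optimization with Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the global minimization of a black-box function on the unit cube of $\mathbb R^n$, subject to inequality constraints and to $m<n$ equality constraints. The problem functions are arbitrary functions of Hölder smoothness $s\in(0,2]$ with a known constant $L$, and each receives an independent, uniformly distributed affine perturbation of size $\sigma\le L$. We prove that a derivative-free partition algorithm solves the perturbed problem, with tolerance $\delta\le\sigma$ on the objective and on the constraints, in an expected number of evaluations of order at most $(L/\sigma)^{n/s}(\sigma/\delta)^{\kappa}$, up to logarithmic factors in $\sigma/\delta$ and for fixed numbers of variables and constraints. Here $\kappa=n/s-(n+m)/2$ if $s\le1$, and $\kappa=(n-m)(1/s-1/2)$ if $s\ge1$. No algorithm can lower either exponent. For Lipschitz data, the worst-case order $\delta^{-n}$ thus falls to $\delta^{-(n-m)/2}$. No constraint qualification is assumed, and the perturbation need not create one: we exhibit a Lipschitz problem for which, almost surely, no penalty parameter is exact. The proof replaces regularity of the constraints by the Fourier decay of random projections.

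**Keywords** Global optimization · Derivative-free minimization · Equality constraints · Smoothed analysis · Exact penalty functions

## 1 Introduction

When the objective and the constraints of a problem are computed by a simulation, the cost of a global search is the number of evaluations it needs. Di Pillo, Lucidi and Rinaldi [1], building on [2], solve such problems by applying the DIRECT algorithm [3] to a non-differentiable exact penalty function. They assume continuously differentiable data and the Mangasarian–Fromovitz constraint qualification at the global solutions, and they prove convergence without a rate. Many of their test problems have equality constraints. Their work raises a basic question: how many evaluations does such a problem need, when no constraint qualification can be checked?

The worst-case answer is discouraging. For functions of smoothness $s$ with constant $L$, accuracy $\delta$ costs about $(L/\delta)^{n/s}$ evaluations (see [4, 5], and [6] for constrained problems with Lipschitz gradients). Equality constraints do not help, since they may vanish identically. Better bounds for individual problems are expressed through the size of their near-optimal sets [7, 8], or rely on growth and regularity conditions, as in the study of the cluster problem [9, 10]. Conditions of this kind are generic for sufficiently smooth or semi-algebraic data [11, 12], but genericity gives no evaluation count. Smoothed analysis [13] asks instead for the expected cost of an arbitrary instance after a small random perturbation. Cortild and Cartis [14] have recently applied it to local unconstrained methods, using random convex quadratic perturbations.

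In this paper, we add a random affine function of size $\sigma\le L$ to the objective and to each constraint, and we seek a global solution of the perturbed problem with tolerance $\delta\le\sigma$. For $m<n$ equality constraints, let

$$
\kappa:=\begin{cases}\dfrac ns-\dfrac{n+m}2,&0<s\le1,\\[2mm](n-m)\Big(\dfrac1s-\dfrac12\Big),&1\le s\le2.\end{cases}\tag{1}
$$

With the numbers of variables and constraints fixed, we prove the following results.

- A partition algorithm that knows $s$ and $L$ and uses only function values has expected cost $O\big((L/\sigma)^{n/s}(\sigma/\delta)^\kappa\big)$, up to logarithmic factors in $\sigma/\delta$ (Theorem 4.1).
- Neither exponent can be lowered, even by randomized methods that do not certify their answer. For $s\le1$ and for $s=2$, the whole bound is optimal up to the logarithmic factors, provided that $L/\sigma$ exceeds a constant (Theorem 5.1).
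- There is a Lipschitz problem with two variables and one equality constraint whose penalty function, after any sufficiently small perturbation of this kind, is almost surely inexact for every value of the parameter (Theorem 6.1).

For Lipschitz black boxes, the setting for which DIRECT was designed, each equality constraint therefore removes one dimension, and the perturbation halves the remaining exponent. We know of no earlier result that gives this exponent for arbitrary Lipschitz equality constraints.

The equality constraints are the source of the difficulty. A partition method must examine every region that contains an almost feasible point of low objective value. With inequalities alone, the optimal value is monotone in the right-hand sides, and the problem is calm for almost all of them [15]. With equalities, our third result shows that almost feasible points can beat the optimal value by an arbitrarily large multiple of their violation. We therefore bound the measure of these points without trying to move them to the feasible set.

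The image of a measure under the perturbed constraint map has, on average, a smooth density. If the measure lives below the optimal level, this density vanishes around the right-hand side, so it must be small nearby. The smoothing comes from the Fourier approach to projection theorems of Kaufman [16] and of Peres and Schlag [17] (see also [18]). The comparison of exact with approximate incidences is related to the high–low method [19]. The randomness of the optimal level is handled by the classical Rademacher–Menshov decomposition.

Section 2 fixes the model. Section 3 contains the measure estimate, which we use in Sect. 4 to analyze the algorithm. Lower bounds are proved in Sect. 5, the penalty function is discussed in Sect. 6, and Sect. 7 concludes.

## 2 Preliminaries

Let $X:=[0,1]^n$, and let $f:X\to\mathbb R$, $g:X\to\mathbb R^p$ and $h:X\to\mathbb R^m$, with $p\ge0$ and $0\le m<n$. We write $|\cdot|$ for the maximum norm and $v'$ for the transpose of $v$.

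**Definition 2.1** For $0<s\le1$, the class $C^s(L)$ consists of the functions $\phi:X\to\mathbb R$ with $|\phi(x)-\phi(y)|\le L|x-y|^s$. For $1<s\le2$, it consists of the continuously differentiable functions with $\|\nabla\phi(x)-\nabla\phi(y)\|_1\le L|x-y|^{s-1}$.

For $s>1$, no bound on the gradient itself is imposed, and we have

$$|\phi(y)-\phi(x)-\nabla\phi(x)'(y-x)|\le L|y-x|^s.\tag{2}$$

The problem to be solved is

$$\min F(x)\quad\text{s.t.}\quad G(x)\le0,\quad H(x)=0,\quad x\in X,\tag{3}$$

where

$$F(x)=f(x)+a'x,\qquad G(x)=g(x)+A_gx+b_g,\qquad H(x)=h(x)+A_hx+b_h.$$

Its optimal value is denoted by $F^\star$, with $F^\star=+\infty$ if it is infeasible. We need two assumptions.

**Assumption 2.1** The function $f$ and all components of $g$ and $h$ belong to $C^s(L)$, where $0<s\le2$.

**Assumption 2.2** The entries of $a,A_g,b_g,A_h,b_h$ are independent and uniform on $[-\sigma,\sigma]$, where $0<\sigma\le L$. They are drawn after $f,g,h$ have been fixed.

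**Definition 2.2** The set of *$t$-solutions* of Problem (3) is

$$S(t):=\{x\in X:\ G_j(x)\le t\ \text{for all } j,\ \ |H(x)|\le t,\ \ F(x)\le F^\star+t\}.$$

An algorithm *solves the problem with tolerance $\delta$* if it returns a point of $S(\delta)$ or correctly declares that the problem is infeasible. One *evaluation* gives $F(x)$, $G(x)$ and $H(x)$ at one point.

**Remark 2.1** Dividing all functions by $\sigma$ replaces $(L,\sigma,\delta)$ by $(L/\sigma,1,\delta/\sigma)$. In the proofs of Sects. 3–5 we therefore take $\sigma=1$ and $L\ge1$.

We put $\lambda(t):=\log(e+1/t)$. The letters $C$ and $c$ denote positive constants that may change from line to line and, unless otherwise stated, depend only on $n,p,s$. The Jacobian of a map $\phi$ is $D\phi$. The Fourier transform of a measure is $\hat\mu(\xi)=\int e^{-i\xi'y}\,d\mu(y)$. The space $\mathbb R^0$ is a single point of volume one.

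## 3 Measuring the Set of Approximate Solutions

This section requires only continuity. Let $Y\subseteq X$ be compact, and let $f:Y\to\mathbb R$ and $\phi:Y\to\mathbb R^k$ be continuous, with $k\ge0$. Put

$$F(x)=f(x)+a'x,\qquad \Phi(x)=\phi(x)+Ax+b,\qquad v=\min\{F(x):x\in Y,\ \Phi(x)=0\},$$

where the entries of $a,A,b$ are independent and uniform on $[-1,1]$, and $\min\emptyset=+\infty$. Let $\nu$ be a Borel measure on $Y$ such that, for an integer $d\ge0$ and a number $M$,

$$\nu(Y)\le M,\qquad \nu\{y\in Y:|y-x|\le r,\ |\phi(y)-\phi(x)|\le r\}\le Mr^d\quad\forall x\in Y,\ r>0.\tag{4}$$

For example, Lebesgue measure satisfies (4) with $d=n$ and $M=2^n$, whatever $\phi$ is. The constants in this section depend only on $n,k,d$.

For a Borel set $B\subseteq Y$, $\xi\in\mathbb R^k$ and $\eta\in\mathbb R$, define

$$U_B(\xi,\eta):=\int_B\exp\big(-i\xi'(\phi(x)+Ax)-i\eta F(x)\big)\,d\nu(x).$$

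We first adapt the standard averaging argument for projections.

**Lemma 3.1** *Let $\eta\in\mathbb R$, $R\in\{1,2,4,\dots\}$ and $\Omega_R:=\{\xi:R\le1+|(\xi,\eta)|<2R\}$. Then*

$$\mathbb E\int_{\Omega_R}|U_B(\xi,\eta)|^2\,d\xi\le CM\nu(B)R^{k-d}.$$

*For $\eta=0$, the expectation involves only $A$.*

*Proof* For $R=1$, use $|U_B|^2\le\nu(B)^2\le M\nu(B)$. Let $R\ge2$ and $\xi\in\Omega_R$, so that $|(\xi,\eta)|\ge R/2$. The random vector $\omega=A'\xi+\eta a$ has independent coordinates, each with density at most $1/R$, and $|\omega|\le2(k+1)R$. Hence the expectation is at most

$$R^{-n}\int_{|(\omega,\xi)|\le2(k+1)R}\Big|\int_Be^{-i(\omega'x+\xi'\phi(x))}e^{-i\eta f(x)}\,d\nu(x)\Big|^2d\omega\,d\xi .$$

Choose a nonnegative Schwartz function $\chi$ on $\mathbb R^{n+k}$ with $\chi(\zeta)\ge1$ for $|\zeta|\le2(k+1)$ and with $\hat\chi$ supported in $[-1,1]^{n+k}$. A multiple of the squared modulus of the Fourier transform of a narrow bump will do. Insert the factor $\chi((\omega,\xi)/R)$, extend the integral to the whole space, and expand the square. The result is at most

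$$R^{k}\,\|\hat\chi\|_\infty\,(\nu\times\nu)\big\{(x,y)\in B\times B:\ |x-y|\le1/R,\ |\phi(x)-\phi(y)|\le1/R\big\}.$$

The claim follows from (4). □

The next theorem is the main step of the analysis.

**Theorem 3.1** *If (4) holds, then, for every $t>0$,*

$$\mathbb E\,\nu\{x\in Y:\ |\Phi(x)|\le t,\ F(x)\le v+t\}\le CM\,t^{(d+k)/2}\,\lambda(t)^{3/2}.$$

*Proof* We may assume $t\le1$ and $\nu(Y)>0$. Integration over $b$ gives $\mathbb P(|\Phi(x)|\le t)\le t^k$ for each $x$, which settles the case $d\le k$. Assume therefore that $\alpha:=(d-k)/2>0$, and let $q\ge0$ be the integer with $q<\alpha\le q+1$. Put $\varpi(u):=\min\{u^{q+1},u^q\}$. Then

$$\sum_{R=1,2,4,\dots}\varpi(tR)^2R^{-2\alpha}\le Ct^{2\alpha}\lambda(t).\tag{5}$$

Indeed, each term with $R\le1/t$ is at most $t^{2\alpha}$, and the other terms decrease geometrically. We estimate separately

$$Z_1:=\nu\{|\Phi|\le t,\ F<v\},\qquad Z_2:=\nu\{|\Phi|\le t,\ v\le F\le v+t\}.$$

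*Step 1: a function that detects near misses.* If $k=0$, then $Z_1=0$, so in the first two steps we take $k\ge1$. We also fix $a$ in these two steps.

Let $\theta\in C_c^\infty(\mathbb R^k)$ be nonnegative, with $\theta\ge1$ on $[-1,1]^k$. Let $P$ be the Taylor polynomial of degree $q$ of $\hat\theta$ at the origin, and put $K:=\hat\theta-P$. Then $|K(\xi)|\le C\varpi(|\xi|)$.

For a Borel set $B\subseteq Y$, let $\mu_B$ be the image of $\nu|_B$ under $x\mapsto\phi(x)+Ax$, so that $\hat\mu_B(\xi)=U_B(\xi,0)$. Define the distribution $T_B$ on $\mathbb R^k$ by

$$\hat T_B(\xi)=t^kK(t\xi)\,\hat\mu_B(\xi).$$

It is additive over disjoint sets $B$. By Plancherel's identity, Lemma 3.1 and (5), it is almost surely an $L^2$ function, and

$$\mathbb E\|T_B\|_2^2\le CM\nu(B)\,t^{d+k}\lambda(t).\tag{6}$$

The difference between $T_B$ and $\theta(\cdot/t)*\mu_B$ is a linear combination of derivatives of $\mu_B$. It is therefore supported in $\operatorname{supp}\mu_B$. Consequently, for almost every $(A,b)$,

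$$-b\notin\operatorname{supp}\mu_B\quad\Longrightarrow\quad\nu\{x\in B:|\Phi(x)|\le t\}\le|T_B(-b)|.\tag{7}$$

*Step 2: points below the optimal level.* Let $N=2^J$ be the least power of two with $N\ge t^{-(d+k)/2}$, so that $J+1\le C\lambda(t)$. Put $Y_0:=\emptyset$ and, for $i=1,\dots,N$,

$$\tau_i:=\min\{\tau:\nu\{F\le\tau\}\ge i\nu(Y)/N\},\qquad Y_i:=\{x\in Y:F(x)\le\tau_i\}.$$

These sets are compact and nested, and they do not depend on $(A,b)$.

Let $i$ be the number of thresholds that are smaller than $v$. Then $Y_i\subseteq\{F<v\}$ and $\nu(Y_i)\ge i\nu(Y)/N$. If $i<N$, then $\nu\{F<v\}\le\nu\{F<\tau_{i+1}\}\le(i+1)\nu(Y)/N$. In every case, $\nu(\{F<v\}\setminus Y_i)\le M/N$. By the definition of $v$, the map $\Phi$ has no zero on the compact set $Y_i$, and thus $-b\notin\operatorname{supp}\mu_{Y_i}$. By (7), almost surely,

$$Z_1\le M/N+\max_{1\le i\le N}|T_{Y_i}(-b)|.$$

Consider the blocks $B_{j,l}:=Y_{l2^j}\setminus Y_{(l-1)2^j}$, for $0\le j\le J$ and $1\le l\le2^{J-j}$. Every $Y_i$ is a disjoint union of at most $J+1$ blocks. Hence

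$$\max_i|T_{Y_i}(-b)|^2\le(J+1)\sum_{j,l}|T_{B_{j,l}}(-b)|^2 .$$

The vector $b$ is independent of $A$ and has density at most one, and $\sum_l\nu(B_{j,l})\le M$ for each $j$. By (6), the expectation of the right-hand side is at most $C(J+1)^2M^2t^{d+k}\lambda(t)$. Therefore

$$\mathbb EZ_1\le CMt^{(d+k)/2}\lambda(t)^{3/2}.$$

*Step 3: points just above the optimal level.* Now $a$ is random, and $k=0$ is allowed. Let $\mu$ be the image of $\nu$ under $x\mapsto(\phi(x)+Ax,F(x))\in\mathbb R^{k+1}$, so that $\hat\mu=U_Y$.

Take a nonnegative $\theta\in C_c^\infty(\mathbb R^{k+1})$ with $\theta\ge1$ on $[-4,4]^{k+1}$, and take $\psi\in C_c^\infty((-1,1))$ with integral one. Let $P$ be the Taylor polynomial of degree $q$ of $\hat\theta(\xi,\eta)/\hat\psi(\eta)$ at the origin. The function $K(\xi,\eta):=\hat\theta(\xi,\eta)-P(\xi,\eta)\hat\psi(\eta)$ satisfies

$$|K(\xi,\eta)|\le C\,\varpi(|(\xi,\eta)|)\,(1+|\eta|)^{-1}.$$

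Define $T$ by $\hat T(\xi,\eta)=t^{k+1}K(t\xi,t\eta)\hat\mu(\xi,\eta)$. Applying Lemma 3.1 and (5) for each $\eta$, we get

$$\mathbb E\|T\|_2^2\le CM^2t^{2k+2+2\alpha}\lambda(t)\int\frac{d\eta}{(1+t|\eta|)^2}\le CM^2t^{d+k+1}\lambda(t).\tag{8}$$

As before, $T=\theta(\cdot/t)*\mu$ almost everywhere outside the closed set $\operatorname{supp}\mu+(\{0\}\times[-t,t])$.

If $v=+\infty$, then $Z_2=0$. Otherwise, let $\tau\in[v-3t,v-2t]$. The point $(-b,\tau)$ lies outside this closed set, because no zero of $\Phi$ in $Y$ has $F\le\tau+t$. Moreover, every point counted by $Z_2$ has $|F-\tau|\le4t$. Thus, almost surely, $|T(-b,\tau)|\ge Z_2$ for almost every such $\tau$, and

$$tZ_2^2\le\int|T(-b,\tau)|^2\,d\tau .$$

Taking expectations and using (8) gives $\mathbb EZ_2\le CMt^{(d+k)/2}\lambda(t)^{1/2}$. □

## 4 Derivative-Free Partition Algorithm and Its Expected Cost

We use a best-first branch-and-bound scheme of classical type [20]. Let $Q\subseteq X$ be a closed dyadic cube of side $\ell$, and put

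$$e(Q):=(n+1)L\ell^s.$$

We build models $F_Q,G_Q,H_Q$ of the perturbed functions as follows.

- If $s\le1$, the models are the constant values at the center of $Q$.
- If $s>1$, the models are the affine interpolants at one vertex of $Q$ and at its $n$ adjacent vertices.

Every model has error at most $e(Q)$ on $Q$. For $s\le1$, this holds because the perturbed functions belong to $C^s(L+n\sigma)$. For $s>1$, the Taylor remainder at the chosen vertex is at most $L\ell^s$ by (2), and the interpolant of the remainder is at most $nL\ell^s$.

The lower bound attached to $Q$ is the value of the linear program

$$\beta(Q):=\min\{F_Q(x)-e(Q):\ x\in Q,\ \ G_{Q,j}(x)\le e(Q)\ \text{for all }j,\ \ |H_Q(x)|\le e(Q)\}.$$

When it is finite, $y_Q$ denotes a minimizer.

> **Algorithm DFP (Derivative-Free Partition)**
>
> **Data:** $s$, $L$, $\delta$. Set $\mathcal P=\{X\}$.
>
> **Step 1.** Select a cube $Q\in\mathcal P$ with the least value of $\beta$.
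>
> **Step 2.** If $\beta(Q)=+\infty$, declare the problem infeasible and stop.
>
> **Step 3.** If $2e(Q)\le\delta$, return $y_Q$ and stop.
>
> **Step 4.** Replace $Q$ in $\mathcal P$ by its $2^n$ dyadic children, and go to Step 1.

**Lemma 4.1** *Algorithm DFP solves Problem (3) with tolerance $\delta$. Every cube $Q$ that it divides meets $S(2e(Q))$.*

*Proof* Only finitely many cubes have $2e(Q)>\delta$, so the algorithm stops. If the problem is feasible, some cube of $\mathcal P$ contains a global solution and has $\beta\le F^\star$. Hence the selected cube always has $\beta(Q)\le F^\star$, and Step 2 is correct. If $\beta(Q)$ is finite, the bound on the model errors gives $y_Q\in S(2e(Q))$. □

It remains to count the cubes that meet these sets. We take $\sigma=1$, fix a dyadic side $\ell$, and put

$$t:=L\ell^s,\qquad\rho:=L^{-1/s}\le1.$$

We assume $t\le1$, which means $\ell\le\rho$.

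For $I\subseteq\{1,\dots,p\}$, we treat the constraints in $I$ as additional equalities. Let $k:=m+\#I$, $\phi_I:=(h,g_I)$ and $\Phi_I:=(H,G_I)$, and put

$$Y_I:=\{x\in X:G_j(x)\le0\ \ \forall j\notin I\},\qquad S_I(u):=\{x\in Y_I:|\Phi_I(x)|\le u,\ F(x)\le F^\star+u\}.$$

Every $x\in S(u)$ belongs to $S_I(u)$ for $I=\{j:G_j(x)\ge0\}$.

Suppose that $\nu$ is a deterministic measure on a compact set $W\subseteq X$ and satisfies (4) there with $\phi=\phi_I$. Condition on the perturbations of the constraints outside $I$, and apply Theorem 3.1 to $Y=W\cap Y_I$. Every zero of $\Phi_I$ in this set is feasible for (3), so $v\ge F^\star$. We obtain

$$\mathbb E\,\nu(S_I(u))\le CMu^{(d+k)/2}\lambda(u)^{3/2}.\tag{9}$$

For $s\le1$, Lebesgue measure will suffice. For $s>1$, the set $S(t)$ may occupy only a thin part of a cube that it meets, and we need two more lemmas. For a face $\Gamma$ of $X$, including $X$ itself and its vertices, let $T_\Gamma$ be the linear space parallel to $\Gamma$. For $x\in\Gamma$, put

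$$\Delta_{\Gamma,I}(x):=\{z\in T_\Gamma:\ |z|\le\ell,\ \ |D\Phi_I(x)z|\le t,\ \ \nabla F(x)'z\le0\}.$$

**Lemma 4.2** *Let $s>1$ and $C_1:=4n+2p+4$. For every $x^0\in S(2(n+1)t)$, there exist $\Gamma$, $I$ and $x\in\Gamma$ such that $|x-x^0|\le(n+p)\ell$ and*

$$x+\Delta_{\Gamma,I}(x)\subseteq\Gamma\cap S_I(C_1t).\tag{10}$$

*Proof* Start with $x=x^0$, $\Gamma=X$ and $I=\{j:G_j(x^0)\ge0\}$. If $x+\Delta_{\Gamma,I}(x)\subseteq\Gamma\cap Y_I$, stop.

Otherwise, choose $z\in\Delta_{\Gamma,I}(x)$ with $x+z\notin\Gamma\cap Y_I$. Move $x$ toward $x+z$ as far as possible without leaving the closed set $\Gamma\cap Y_I$. At the new point, either $G_j=0$ for some $j\notin I$, or the point lies in a proper face of $\Gamma$. In the first case add $j$ to $I$, and in the second replace $\Gamma$ by that face. Then repeat.

There are at most $n+p$ moves. By (2), a displacement in $\Delta_{\Gamma,I}(x)$ that stays in $X$ changes $\Phi_I$ by at most $2t$ and increases $F$ by at most $t$. Adding these changes over all moves and one final displacement gives (10). □

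**Lemma 4.3** *Let $s>1$. Fix $I$ and a face $\Gamma$ of dimension $d$, and put $\bar k:=\min\{k,d\}$. There is a deterministic measure $\nu$, on a compact subset of $\Gamma$, that satisfies (4) with $\phi=\phi_I$ and $M\le C$, and such that*

$$\nu\big(x+\Delta_{\Gamma,I}(x)\big)\ge c\,\ell^d(\rho t/\ell)^{\bar k}\tag{11}$$

*whenever (10) holds.*

*Proof* Let $W:=\{x\in\Gamma:|\phi_I(x)|\le C_1+n+1\}$. This set contains $\Gamma\cap S_I(C_1t)$ for every perturbation. With volumes taken in dimension $d$, define

$$E(x):=\{z\in T_\Gamma:|z|\le1,\ \rho|D\phi_I(x)z|\le1\},\qquad d\nu(x):=\frac{\mathbf 1_W(x)\,dx}{\operatorname{vol}E(x)}.$$

If $|x-y|\le\rho$, then $\rho|(D\phi_I(x)-D\phi_I(y))z|\le L\rho^s|z|=|z|$. Hence $E(y)\subseteq2E(x)$ and, by symmetry,

$$2^{-d}\le\operatorname{vol}E(y)/\operatorname{vol}E(x)\le2^d.\tag{12}$$

We first verify (4). Let $B\subseteq W$ be a Borel set of diameter at most $u\le\rho$, on which $\phi_I$ varies by at most $Cu/\rho$. For $x,y\in B$, inequality (2) gives

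$$\rho|D\phi_I(x)(y-x)|\le Cu+\rho Lu^s\le(C+1)u .$$

Thus $B\subseteq x+(C+1)uE(x)$, and (12) shows that $\nu(B)$ is at most a constant times $u^d$.

For $r\le1$, split the set in (4) into at most $C(r/u)^d$ pieces of diameter at most $u:=\min\{r,\rho\}$. On each piece, $\phi_I$ varies by at most $2r\le2u/\rho$. The set therefore has measure at most $Cr^d$. Similarly, $W$ splits into at most $C\rho^{-d}$ pieces of diameter at most $\rho$, on which $\phi_I$ varies by at most a constant. This gives $\nu(W)\le C$, and it also covers the case $r>1$.

We now prove (11). On $T_\Gamma$, the map $D\Phi_I(x)$ has rank at most $\bar k$, and it sends $(\ell/2)E(x)$ into a ball of radius $C\ell/\rho$. Since $t=(\ell/\rho)^s\le\ell/\rho$, the image can be covered by at most $C(\ell/(\rho t))^{\bar k}$ closed sets of diameter at most $t$. One of them has a preimage $V\subseteq(\ell/2)E(x)$ with

$$\operatorname{vol}V\ge c\,\ell^d(\rho t/\ell)^{\bar k}\operatorname{vol}E(x).$$

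For $z_0\in V$, the translate $V-z_0$ lies in $\{z\in T_\Gamma:|z|\le\ell,\ |D\Phi_I(x)z|\le t\}$. This set is symmetric about the origin, so $\Delta_{\Gamma,I}(x)$ has at least half of its volume. By (10), $x+\Delta_{\Gamma,I}(x)\subseteq W$. Since $\ell\le\rho$, inequality (11) follows from (12). □

**Proposition 4.1** *Let $\sigma=1$ and $t=L\ell^s\le1$. The number $N_\ell$ of dyadic cubes of side $\ell$ that meet $S(2(n+1)t)$ satisfies*

$$\mathbb EN_\ell\le CL^{n/s}\,t^{-\kappa}\,\lambda(t)^{3/2}.$$

*Proof* *Case 1: $s\le1$.* Each counted cube is contained in $S(3(n+1)t)$, and hence in the union of the sets $S_I(3(n+1)t)$. We apply (9) to Lebesgue measure, with $d=n$ and $k\ge m$. This gives

$$\ell^n\,\mathbb EN_\ell\le Ct^{(n+m)/2}\lambda(t)^{3/2}.$$

Since $\ell^{-n}=(L/t)^{n/s}$, the claim follows.

*Case 2: $s>1$.* To each counted cube, Lemma 4.2 assigns a pair $(\Gamma,I)$ and a set $x+\Delta_{\Gamma,I}(x)$ lying within distance $(n+p+1)\ell$ of the cube. Any point therefore belongs to the sets of at most $C$ cubes. By (10) and (11), the number of cubes assigned to $(\Gamma,I)$ is at most

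$$C\ell^{-d}\big(\ell/(\rho t)\big)^{\bar k}\,\nu(S_I(C_1t)).$$

We use (9), the inequality $\bar k\le k$, and the identity $\ell=\rho t^{1/s}$. The expectation of the last quantity is then at most

$$C\ell^{-d}\big(\ell/(\rho t)\big)^{\bar k}\,t^{(d+\bar k)/2}\lambda(t)^{3/2}=C\rho^{-d}\,t^{-(d-\bar k)(1/s-1/2)}\lambda(t)^{3/2}.$$

Here $\rho^{-d}\le L^{n/s}$ and $d-\bar k\le n-m$. Summing over the $3^n2^p$ pairs completes the proof. □

We can now state the main result.

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, let $0\le m<n$ and $0<\delta\le\sigma$, and let $\kappa$ be given by (1). Algorithm DFP solves Problem (3) with tolerance $\delta$ for every value of the perturbation. Its expected number of evaluations is at most*

$$C\Big(\frac L\sigma\Big)^{n/s}\Big(\frac\sigma\delta\Big)^{\kappa}\log^{\gamma}\Big(e+\frac\sigma\delta\Big),$$

*where $\gamma=3/2$ for $s<2$, $\gamma=5/2$ for $s=2$, and $C$ depends only on $n,p,s$.*

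*Proof* Take $\sigma=1$. The initial cube costs at most $n+1$ evaluations, and each division costs at most $2^n(n+1)$. There are at most $CL^{n/s}$ dyadic cubes with $L\ell^s>1$.

Every other divided cube has $\delta/(2n+2)<t=L\ell^s\le1$ and, by Lemma 4.1, is counted by $N_\ell$. We sum the bound of Proposition 4.1 over these values of $t$, which form a geometric progression. For $s<2$ we have $\kappa>0$, and the sum is at most $CL^{n/s}\delta^{-\kappa}\lambda(\delta)^{3/2}$. For $s=2$ we have $\kappa=0$, and there are at most $C\lambda(\delta)$ terms. □

**Corollary 4.1** *Under the same assumptions, for almost every perturbation, the number of evaluations is $O(\delta^{-\kappa}\log^4(1/\delta))$ as $\delta\to0$, with a constant that depends on the perturbed problem.*

*Proof* By Markov's inequality, the cost at $\delta=2^{-j}\sigma$ exceeds $2^{j\kappa}j^4$ with probability $O(j^{-3/2})$. Apply the Borel–Cantelli lemma, and note that the cost is monotone in $\delta$. □

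**Remark 4.1** In [1], no Lipschitz constant is assumed to be known. If $s$ is known but $L$ is not, run one copy of DFP for each guess $2^i$, $i\in\mathbb Z$, and give it a share of the evaluations proportional to $(1+|i|)^{-2}$. Evaluate the returned points, and keep the one with least objective value among those with violation at most $\delta$. On a feasible problem, this point is a $\delta$-solution once the copy with $2^{i-1}<L\le2^i$ has finished. The bound of Theorem 4.1 is multiplied by $C(1+|\log L|)^2$, and the answer is no longer certified.

## 5 Lower Bounds

The next result allows the algorithm to be randomized, to know the perturbation, and to receive all existing derivatives at the sampled points. It therefore also covers methods enriched by local searches, such as that of [1]. The proof uses hidden bumps, as in [4, 5], but they have to be placed before the perturbation is drawn.

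**Theorem 5.1** *Let $0<s\le2$ and $0\le m<n$. There exist $C_0,c>0$, depending only on $n$ and $s$, with the following property. Let $L\ge C_0\sigma$ and $0<\delta\le\sigma$. Suppose that an algorithm uses at most $N$ evaluations and, for all data satisfying Assumption 2.1, solves Problem (3) with tolerance $\delta$ with probability at least $1/2$ under Assumption 2.2. Then*

$$
N+1\ge\begin{cases}c\,(L/\sigma)^{n/s}(\sigma/\delta)^\kappa,&s\le1,\\[1mm] c\max\big\{(L/\sigma)^{n/s},\ (L/\sigma)^{(n-m)/s}(\sigma/\delta)^\kappa\big\},&s>1.\end{cases}
$$

*Proof* Take $\sigma=1$. Let $\ell:=1/\lfloor(L/(C_2\delta))^{1/s}\rfloor$, where $C_2$ is a large constant and $C_0\ge C_2$. We shall prove that

$$N+1\ge c\,\mathcal N,\qquad\mathcal N:=(\sqrt\delta/\ell)^{n-m}\max\{1,\delta/\ell\}^m.\tag{13}$$

Since $\ell$ is of order $(\delta/L)^{1/s}$, this gives the two lower bounds

$$c\,(L/\delta)^{n/s}\delta^{(n+m)/2}\qquad\text{and}\qquad c\,(L/\delta)^{(n-m)/s}\delta^{(n-m)/2}.$$

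The first may also be used with $\delta=1$, because a $\delta$-solution is a $1$-solution. The theorem follows from these bounds. If $\ell>\sqrt\delta/8$, then $\mathcal N\le8^n$ and (13) is trivial, so assume $\ell\le\sqrt\delta/8$.

*The base problem.* Write $x=(y,z)\in[0,1]^{n-m}\times[0,1]^m$, and let $(\bar y,\bar z)$ be the center of $X$. With $K:=4(n+1)$, put

$$f^0(x)=K\|y-\bar y\|_2^2,\qquad h^0(x)=K(z-\bar z),\qquad g_j(x)=-(n+1).$$

These functions belong to $C^s(L/2)$ if $C_0$ is large, and the perturbed inequalities always hold. Denote the perturbed objective and equalities by $F^0$ and $H^0$.

For each $y$, the map $z\mapsto\bar z-(A_hx+b_h)/K$ is a contraction. Hence $H^0(y,\cdot)$ has a unique zero $z(y)$, which is affine in $y$, and

$$|z(y)-\bar z|\le\tfrac14,\qquad\tfrac K2|z-z(y)|\le|H^0(y,z)|\le2K|z-z(y)|.$$

The partial derivatives of $z(y)$ have norm at most $2/K$, so those of $a'(y,z(y))$ are at most $2$ in absolute value. Completing the square, we find $y^\star$ with $|y^\star-\bar y|\le1/4$ and a number $v_0$ such that

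$$\big|F^0(x)-v_0-K\|y-y^\star\|_2^2\big|\le|H^0(x)|\qquad\forall x\in X.\tag{14}$$

*The bumps.* Let $\Psi\in C_c^\infty((-1/2,1/2)^n)$ be equal to one on $[-1/4,1/4]^n$, and put $C_3:=K(n+1)+3$. We divide $X$ into cells and modify the data on some *marked* cells.

*Case 1: $\ell\le\delta/8$.* The cells are the grid cubes $Q$ of side $\ell$, with centers $x_Q=(y_Q,z_Q)$. On a marked cell, we subtract $C_3\delta\Psi((x-x_Q)/\ell)$ from $f^0$, and we add $C_3\delta\Psi((x-x_Q)/\ell)(z-z_Q)/\ell$ to $h^0$. Call $Q$ a *target* if

$$|y_Q-y^\star|\le\sqrt\delta/4,\qquad|z_Q-z(y_Q)|\le\delta/4 .$$

On a marked target, $H(y_Q,\cdot)$ is affine for $|z-z_Q|\le\ell/4$. Its value at $z_Q$ has norm at most $K\delta/2$, and the inverse of its linear part has norm at most $\ell/(C_3\delta)$. Since $C_3\ge2K$, it has a zero with $|z-z_Q|\le\ell/4$. At this feasible point $|H^0|\le K\delta$, and (14) gives $F\le v_0-3\delta$.

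*Case 2: $\ell>\delta/8$.* The cells are the columns $Q\times[0,1]^m$, where $Q$ is a grid cube of side $\ell$ in the variable $y$, with center $y_Q$. On a marked cell, we subtract $C_3\delta\Psi((y-y_Q)/\ell,0)$ from $f^0$, and we leave $h^0$ unchanged. A cell is a target if $|y_Q-y^\star|\le\sqrt\delta/4$. On a marked target, the point $(y_Q,z(y_Q))$ is feasible and has $F\le v_0-3\delta$.

In both cases there are at least $c_1\mathcal N$ targets, for a constant $c_1>0$ and for every perturbation. The bumps are rescaled copies of fixed smooth functions, supported in distinct cells. Their sum therefore belongs to $C^s(C\delta/\ell^s)$, which is contained in $C^s(L/2)$ if $C_2$ is large.

If some target is marked, then $F^\star\le v_0-3\delta$. By (14), a point outside the marked bumps with $|H|\le\delta$ has $F\ge v_0-\delta$, so it is not a $\delta$-solution.

*The probability of success.* Mark the cells independently of each other and of the perturbation, each with probability $\pi:=\min\{1,2/(c_1\mathcal N)\}$. The probability that no target is marked is at most $e^{-2}$.

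Fix the perturbation and the random choices of the algorithm, and run it on the base problem. Its queries and its output lie in the interiors of at most $N+1$ cells. If none of these cells is marked, the run on the modified problem is identical, and its output avoids the marked bumps. When a target is marked, a declaration of infeasibility is also wrong. The probability of success is therefore at most $e^{-2}+(N+1)\pi$. It is at least $1/2$ by assumption, and (13) follows. □

By Markov's inequality, the same bounds hold, up to a constant factor, for the largest expected cost of an algorithm that is always correct.

**Remark 5.1** The slopes of the equality constraints have to be perturbed. Suppose that $m\ge1$, $A_h=0$, $h=0$ and $\delta\le\sigma/2$, and that there are no inequalities. With probability at least $(\delta/\sigma)^m$ we have $\delta<|b_h|\le2\delta$, and the only valid answer is infeasibility. An algorithm that is always correct must then exclude a bump of height at most $2\delta$ anywhere in $X$, which takes $c(L/\delta)^{n/s}$ evaluations. For Lipschitz data, its expected cost is thus at least of order $\delta^{-(n-m)}$, with twice the exponent of Theorem 4.1.

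## 6 Loss of Exactness of the Penalty Function

For a single equality constraint and $x\in X$, the penalty function used in [1] takes the form

$$P(x;\varepsilon)=F(x)+\frac1\varepsilon|H(x)|.$$

One might expect that a random perturbation makes this function exact for small $\varepsilon$, and that this explains Theorem 4.1. We show that it need not. The construction uses nested plateaus, in the spirit of Whitney's example [21].

**Theorem 6.1** *Let $n=2$, $m=1$ and $p=0$. There exist Lipschitz functions $f$ and $h$ such that, for every $\sigma\le1/100$, Problem (3) is always feasible and, almost surely,*

$$\min_{x\in X}P(x;\varepsilon)<F^\star\qquad\forall\varepsilon>0 .$$

*In particular, almost surely, every global minimizer of every $P(\cdot;\varepsilon)$ is infeasible.*

*Proof* Let $r:=3/10$, and put

$$z_1=(\tfrac1{10},\tfrac1{10}),\quad z_2=(\tfrac6{10},\tfrac6{10}),\quad z_3=(\tfrac1{10},\tfrac6{10}),\quad z_4=(\tfrac6{10},\tfrac1{10}),\qquad(w_1,\dots,w_4)=(-1,-\tfrac13,\tfrac13,1).$$

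The maps $\Theta_i(x)=z_i+rx$ send $X$ onto four disjoint squares in its interior. For a word $u$ of length $j\ge0$, let $\Theta_u$ be the corresponding composition, and call $\Theta_u(X)$ a square of level $j$. Let $\mathcal C$ be the Cantor set of the points that lie in a square of every level, and let $X_0:=X\setminus\bigcup_i\Theta_i(X)$.

Choose a Lipschitz function $h_0:\mathbb R^2\to[-1,1]$ that vanishes outside $X$ and equals $w_i$ on $\Theta_i(X)$. Define

$$h:=\sum_{j\ge0}\ \sum_{u\in\{1,\dots,4\}^j}r^j\,h_0\circ\Theta_u^{-1},\qquad f:=\operatorname{dist}(\cdot,\mathcal C).$$

The gradient of the term with index $u$ vanishes almost everywhere outside $\Theta_u(X_0)$, and these sets are disjoint. The partial sums are therefore uniformly Lipschitz, and so is their uniform limit $h$. Moreover, $h=h_0$ on $X_0$, and $h(\Theta_ix)=w_i+rh(x)$ on $X$.

Fix $a\ne0$ and $A_h$. Put $\tilde h(x):=h(x)+A_hx$ and $\tilde w_i:=w_i+A_hz_i$. The constraint reads $\tilde h(x)=y$, where $y:=-b_h$, and we have

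$$\tilde h(\Theta_ix)=\tilde w_i+r\tilde h(x),\qquad|\tilde w_i-w_i|\le0.012.\tag{15}$$

*Step 1: all global solutions lie in $\mathcal C$.* By (15), $\tilde h(\mathcal C)$ is the attractor of the four maps $\tau\mapsto\tilde w_i+r\tau$. Consider the interval $\mathcal J$ with endpoints $\tilde w_1/(1-r)$ and $\tilde w_4/(1-r)$. Its four images have length greater than $0.84$, and consecutive images are shifted by less than $0.7$. Their union is therefore $\mathcal J$, and

$$\tilde h(\mathcal C)=\mathcal J\supseteq[-1.4,1.4]\supseteq\tilde h(X_0).$$

In particular, the problem is feasible.

Any $x\in X\setminus\mathcal C$ lies in $\Theta_u(X_0)$ for a word $u$ of some length $j$. By the last display and (15), there is $\tilde x\in\Theta_u(\mathcal C)$ with $\tilde h(\tilde x)=\tilde h(x)$. The point $x$ lies in no square of level $j+1$. Each point of $\mathcal C$ is at distance at least $r^{j+1}/10$ from the complement of its square of that level. Hence $f(x)\ge0.03r^j$, whereas $f(\tilde x)=0$ and $|a'(x-\tilde x)|\le0.02r^j$. Thus $F(\tilde x)<F(x)$, and $x$ is not a global solution.

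*Step 2: exactness confines $y$ to a null set.* For a positive integer $N$, let

$$v_N(y):=\min_{x\in X}\{F(x)+N|\tilde h(x)-y|\}.$$

This function is Lipschitz, and hence differentiable almost everywhere. Suppose that $v_N(y)=F^\star$ and that $v_N$ has derivative $\mu$ at $y$. Let $x^\star\in\mathcal C$ be a global solution. Since $F(x)\ge v_N(\tilde h(x))$ for all $x$, and $F(x)=a'x$ on $\mathcal C$, we get

$$a'(x-x^\star)-\mu\big(\tilde h(x)-\tilde h(x^\star)\big)\ge-o(|x-x^\star|),\qquad x\in\mathcal C.\tag{16}$$

Write $x^\star=\sum_{j\ge0}r^jz_{i_j}$, so that $y=\sum_{j\ge0}r^j\tilde w_{i_j}$. Put $\Lambda_i:=a'z_i-\mu\tilde w_i$. Apply (16) to the point obtained by replacing the single digit $i_j$ with $i$. This gives $\Lambda_i-\Lambda_{i_j}\ge-o(1)$ as $j\to\infty$. Hence, for all large $j$, the digit $i_j$ minimizes $\Lambda_i$.

The four numbers $\Lambda_i$ are not all equal. Indeed, $\Lambda_1+\Lambda_2-\Lambda_3-\Lambda_4=8\mu/3$, so equality would force $\mu=0$ and then $a=0$. The digits of $y$ therefore eventually omit one index. The sums $\sum_jr^j\tilde w_{i_j}$ with this property form a countable union of sets, each of which can be covered, for every $j$, by $O(3^j)$ intervals of length $O(r^j)$. Since $3r<1$, this union has measure zero.

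We always have $v_N(y)\le F^\star$. We conclude that, almost surely, $v_N(y)<F^\star$ for every $N$. The statement follows by taking $N\ge1/\varepsilon$. □

## 7 Conclusions

We have determined the exponents of the smoothed evaluation complexity of global optimization with equality and inequality constraints, for Hölder smoothness $0<s\le2$ and fixed dimensions. A partition method that uses only function values attains them, up to logarithmic factors, without any constraint qualification. It does so even on problems for which the penalty function is almost surely never exact.

The results concern the perturbed problem and allow a constraint violation of $\delta$. The constants grow at least exponentially with the numbers of variables and constraints, and we do not claim that the logarithmic factors are optimal. For $1<s<2$ and $m\ge1$, each of the two exponents is sharp, but the exact joint dependence on $L/\sigma$ and $\sigma/\delta$ is not determined here.
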